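# Plain gradient descent makes entropic drifting converge in the kernel regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drifting models are trained with first-order optimizers. Their convergence theory, however, either lets the samples move freely or relies on a Gauss–Newton scheme and a convex functional. We prove a global convergence result for explicit Euclidean gradient descent with a constant step size and exact gradients, without any convexity. We work in the infinite-width kernel regime, with a kernel of finite Sobolev smoothness, a sufficiently nondegenerate Gaussian initialization, and a latent dimension at least equal to that of the data. The drift field derives from the entropic transport cost, whose regularization is decreased slowly to zero. For every compactly supported target, the generated distribution then converges to the target almost surely in Wasserstein distance. As a consequence, sufficiently wide two-layer ReLU networks in the standard parameterization reach any prescribed accuracy with high probability. We obtain no rate of convergence to the target.

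## 1. Introduction

A one-step generative model is a map $f_\theta:\mathbb R^p\to\mathbb R^d$ that should push a source distribution $\varrho_0$ onto a target $\gamma$. Throughout, $\varrho_0$ has a positive continuous density on an open set $\Omega\subset\mathbb R^p$ of full measure (a Gaussian, for instance). The target is any probability measure on the closed ball of radius $R$ in $\mathbb R^d$. It may be multimodal, singular or a finite dataset.

**The drifting approach.** Drifting [Den+26] regresses the generator on its own outputs, displaced by a field $V$. Let $J=D_\theta f_\theta$, viewed as an operator with values in $L^2(\varrho_0)$. One Euclidean gradient step on the drifting loss is
$$\theta_{n+1}=\theta_n+\tau J^*(V_n\circ f_{\theta_n}).$$
When $-V_n$ is the Wasserstein gradient of a functional $F$, this is gradient descent on $\theta\mapsto F(f_{\theta*}\varrho_0)$ [Gre+26]. If the model is affine in $\theta$, the maps $f_n=f_{\theta_n}$ satisfy
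$$f_{n+1}=f_n+\tau Kv_n,\qquad v_n:=V_n\circ f_n, \tag{1.1}$$
with $K=JJ^*$. The same recursion describes infinitely wide networks in the kernel regime [JGH18].

**Example 1.1** (The entropic drift). For $\varepsilon>0$, let
$$F_\varepsilon(\mu):=\min_{\pi\in\Pi(\mu,\gamma)}\int\tfrac12|x-y|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,\mu\otimes\gamma).$$
Write the minimizer as $\mu(dx)\pi^x(dy)$. Minus the Wasserstein gradient of $F_\varepsilon$ is
$$V(x)=b(x)-x,\qquad b(x):=\int y\,\pi^x(dy). \tag{1.2}$$
This is a mean shift toward the data with Sinkhorn-normalized Gaussian weights. The loss is classical in generative modeling [GPC18, San+18], and (1.2) is the attraction term of Sinkhorn drifting [He+26]. ◇

**The role of the optimizer.** Dumont, Lacombe and Vialard [DLV26a] observe that Gauss–Newton drifting is a natural gradient descent: it replaces $K$ with an orthogonal projection. Building on [DLV26b], they prove convergence of an implicit version of this scheme when $f\mapsto F(f_*\varrho_0)$ is convex on the model class. Their example is the KL divergence to a log-concave target. They suggest that guarantees are out of reach for Euclidean descent, and ask how other optimizers behave.

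Two obstacles support this view.

1. The operator $K$ is compact, so the decrease of the loss only shows that $v_n$ tends to zero *weakly*. The generator might oscillate faster and faster, and keep a large drift that the optimizer no longer detects.
2. A vanishing drift does not identify the target. The field (1.2) vanishes on the support of $\mu$ when $\mu$ is the Dirac mass at the mean of $\gamma$, and for many other collapsed measures.

We show that neither obstacle stops gradient descent for kernels of finite Sobolev smoothness and suitable Gaussian initializations, provided $p\ge d$. Theorem 2.2 gives almost sure convergence to the target for the slowly annealed entropic drift. Corollary 2.3 transfers this to wide two-layer ReLU networks.

**Earlier work.** For gradient methods on regularized transport losses, [San+18] proves convergence to stationarity in parameter space. Global results for generators have required a condition along the trajectory [MN21], a one-layer realizable target [Lei+20], or a linear discriminator [Bal+21]. The results of [MSS21, Bal26, SA26] concern freely moving particles or distributions, which amounts to taking $K=\mathrm{id}$. The gap between this idealization and (1.1) is studied empirically in [CZL26]. Gauss–Newton solvers are analyzed under nondegeneracy assumptions in [ZWY26]. To our knowledge, no earlier result gives global convergence of (1.1) to an arbitrary compactly supported target.

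Three ideas in the proof have antecedents. Weighting the gradient by the size of the iterate comes from Cerami's compactness condition [Cer78]. The instability of clusters at small $\varepsilon$ is the mechanism of deterministic annealing [RGF90]. The entropy of gradient descent iterates is tracked through Jacobians in [DMA16]. Here it replaces the stable manifold argument of [Lee+16], which does not apply because our iterates need not converge.

## 2. Global convergence of drifting with Euclidean gradient descent

We first state the result. We then show that the drift vanishes (Proposition 2.5), that collapsed generators are very unstable (Lemma 2.7), and that a random trajectory rarely visits them (Proposition 2.8). Notation is collected in Appendix A.

### 2.1. Convergence guarantees

Let $K$ be a bounded, self-adjoint, nonnegative operator on $L^2(\varrho_0)$. Set $\mathcal H:=\operatorname{ran}K^{1/2}$, with norm $\|h\|_{\mathcal H}:=\min\{\|g\|:K^{1/2}g=h\}$. For a kernel operator, this is the reproducing kernel Hilbert space. We make two assumptions.

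- **(H1)** For some $s>p/2$, one has $H^s_c(\Omega)\subset\mathcal H\subset H^s_{\rm loc}(\Omega)$.
- **(H2)** The initial map $f_0$ is a Gaussian element of $L^2(\varrho_0)$ that lies almost surely in $H^a_{\rm loc}(\Omega)$ for some $a>0$. Its covariance $\Sigma$ satisfies $K=\Sigma^{1/2}\Lambda$ for some Hilbert–Schmidt operator $\Lambda$.

By (H1), $K$ is injective, and by (H2) it has finite trace. We may and do take $a<\min(1,s)$.

If (H1) holds and $K$ has finite trace, then $f_0\sim\mathcal N(0,K)$ satisfies (H2). Indeed, one can take $\Lambda=K^{1/2}$, and the embedding $H^s\subset H^a$ on a ball is Hilbert–Schmidt for $a<s-p/2$. This is the case of a linear model with standard Gaussian weights.

**Definition 2.1** (Slow schedule). A nonincreasing sequence $(\varepsilon_n)$ in $(0,1]$ is *slow* if $\varepsilon_n(\log n)^c\to\infty$ for every $c>0$. Constant sequences are slow, and so is $\varepsilon_n=1/\log\log(n+16)$.

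**Theorem 2.2** (Convergence of Euclidean drifting). *Assume $p\ge d$, (H1), (H2) and $0<\tau\|K\|\le1/2$. Let $(\varepsilon_n)$ be slow. Let $f_n$ follow (1.1), where $V_n$ is the drift (1.2) of $F_{\varepsilon_n}$ at $\mu_n:=f_{n*}\varrho_0$.*

1. *If $\varepsilon_n\to0$, then $W_2(\mu_n,\gamma)\to0$ almost surely.*
2. *For every $\delta>0$ there is $\varepsilon_*>0$, independent of the schedule and depending on $\gamma$ only through $R$, such that $\lim_n\varepsilon_n<\varepsilon_*$ implies*
$$\mathbb P\Big(\limsup_{n\to\infty}W_2(\mu_n,\gamma)>\delta\Big)\le\delta.$$

The step size depends neither on the target nor on the regularization. The second statement covers a small fixed $\varepsilon$.

**Corollary 2.3** (Two-layer ReLU networks). *Let $p\ge d$, let $\varrho_0$ have a finite second moment, and let $\varepsilon_n\to0$ be slow. With $\tilde z=(z,1)$, consider*
$$f_\theta(z)=\sum_{j=1}^m\alpha_j\,(w_j\cdot\tilde z)_+,$$
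*initialized with independent $\alpha_j\sim\mathcal N(0,I_d/m)$ and $w_j\sim\mathcal N(0,I_{p+1})$. Let $K$ have kernel $\mathbb E[(w_1\cdot\tilde z)_+(w_1\cdot\tilde z')_+]I_d$, and let $0<\tau\|K\|\le1/2$. At iteration $n$, update all the weights by one gradient step of size $\tau/m$ on $F_{\varepsilon_n}(f_{\theta*}\varrho_0)$. Then the generated distributions $\mu_n^m$ satisfy, for every $\delta>0$,*
$$\lim_{n\to\infty}\limsup_{m\to\infty}\mathbb P\big(W_2(\mu^m_n,\gamma)\ge\delta\big)=0.$$
*If only the $\alpha_j$ are trained, the same holds with $\sup_{n'\ge n}W_2(\mu^m_{n'},\gamma)$ in place of $W_2(\mu_n^m,\gamma)$.*

In the last case, the guarantee thus holds for all later times at a fixed width. The corollary is proved in Appendix B.

### 2.2. The lifted entropic loss

For $f\in L^2(\varrho_0)$, let $\pi^x$ and $b$ be as in Example 1.1, with $\mu=f_*\varrho_0$. There is a finite measure $\sigma$ on the ball of radius $R$ such that
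$$\pi^x(dy)=e^{(x\cdot y-\varphi(x))/\varepsilon}\sigma(dy),\qquad\varphi(x):=\varepsilon\log\int e^{x\cdot y/\varepsilon}\,\sigma(dy) \tag{2.1}$$
(see Appendix B). This defines $\pi^x$ for every $x\in\mathbb R^d$. The function $\varphi$ is smooth and convex, and $b=\nabla\varphi$ is bounded by $R$ and is $R^2/\varepsilon$-Lipschitz. We write
$$\widetilde F_\varepsilon(f):=F_\varepsilon(f_*\varrho_0),\qquad\pi_f(dz,dy):=\varrho_0(dz)\,\pi^{f(z)}(dy),\qquad v_\varepsilon(f):=b\circ f-f.$$
Collapse is measured by
$$D_\varepsilon(f):=\int\operatorname{Var}(\pi^{f(z)})\,d\varrho_0(z)=\int|y|^2\,d\gamma-\|b\circ f\|^2 ,$$
which is large when a single generated point is matched with widely spread data. Finally, an *exchange at $f$* is a signed measure $\omega$ on $\Omega\times\mathbb R^d$ such that $|\omega|\le\pi_f$ and both marginals of $\omega$ vanish.

**Lemma 2.4** (Properties of the lifted loss). *Let $\Phi_\varepsilon(f):=\frac12\|f\|^2-\widetilde F_\varepsilon(f)$.*

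*(a) The function $\Phi_\varepsilon$ is convex, and its gradient $f\mapsto f+v_\varepsilon(f)$ is Lipschitz on $L^2(\varrho_0)$.*

*(b) Let $\omega$ be an exchange at $f$, let $h\in L^2(\varrho_0)$, and set $G=\int h(z)\cdot y\,d\omega$. For small $|t|$,*
$$\Phi_\varepsilon(f+th)\ge\Phi_\varepsilon(f)+t\langle\nabla\Phi_\varepsilon(f),h\rangle+\frac{t^2G^2}{4\varepsilon}.$$

*(c) With $\kappa(\varepsilon):=d\varepsilon\,(1+\log(2+2R/\sqrt\varepsilon))$,*
$$\tfrac12W_2^2(f_*\varrho_0,\gamma)\le\widetilde F_\varepsilon(f)\le\|v_\varepsilon(f)\|^2+D_\varepsilon(f)+\kappa(\varepsilon).$$

The proof is in Appendix B. By (a),
$$\widetilde F_\varepsilon(f+h)\le\widetilde F_\varepsilon(f)-\langle v_\varepsilon(f),h\rangle+\tfrac12\|h\|^2.$$
Moreover, $F_\varepsilon$ is nondecreasing in $\varepsilon$. So for any nonnegative operator $K$ with $\tau\|K\|\le1$, the losses $\mathcal L_n:=\widetilde F_{\varepsilon_n}(f_n)$ satisfy
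$$\mathcal L_{n+1}\le\mathcal L_n-\tfrac\tau2\langle v_n,Kv_n\rangle. \tag{2.2}$$
The product coupling gives $\mathcal L_0\le\frac12(\|f_0\|+R)^2$. Together with (c), this yields
$$\|f_n\|\le\|f_0\|+2R,\qquad\|v_n\|\le\|f_0\|+3R. \tag{2.3}$$

### 2.3. The drift vanishes

The first obstacle is removed by a feature specific to drifting: the update $v_n$ is a Lipschitz function of the output $f_n$. It therefore cannot oscillate much faster than $f_n$, whose oscillations are limited by the loss dissipated so far. We use the logarithmic averages
$$\mathbb A_N[u_n]:=\Big(\sum_{n=1}^N\frac1n\Big)^{-1}\sum_{n=1}^N\frac{u_n}n .$$

**Proposition 2.5** (Strong decay of the drift). *Assume (H1), and let $f_0\in H^a_{\rm loc}(\Omega)$ with $0<a<\min(1,s)$. Let $f_n$ follow (1.1) with arbitrary $L_n$-Lipschitz fields $V_n$, where $L_n\ge1$ is nondecreasing. Suppose that $(f_n)$ and $(v_n)$ are bounded in $L^2(\varrho_0)$, and that $\sum_n\langle v_n,Kv_n\rangle<\infty$. Then for every compact $S\subset\Omega$ there is $C$ such that, for $N\ge3$,*
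$$\mathbb A_N\Big[\int_S|v_n|^2\,d\varrho_0\Big]\le\frac{CL_N}{(\log N)^{a/(s+a)}},\qquad\mathbb A_N\big[|\langle v_n,f_n-f_0\rangle|\big]\le\frac C{\log N}.$$

*Proof.* Set $g_n=\|K^{1/2}v_n\|$ and $r_n=1+\tau\sum_{i<n}g_i$. Then
$$\|f_n-f_0\|_{\mathcal H}\le r_n,\qquad|\langle v_n,h\rangle|\le g_n\|h\|_{\mathcal H}\quad(h\in\mathcal H).$$
The sequence $(g_n)$ is square summable. By Hardy's inequality, so is $(r_n/n)$. Hence
$$\sum_{n\ge1}\frac{r_ng_n}n<\infty, \tag{2.4}$$
which proves the second estimate.

For the first, fix a ball $Q\Subset\Omega$ and $\chi\in C_c^\infty(Q)$. By a finite covering of $S$, it suffices to bound $\int\chi^2|v_n|^2d\varrho_0$. By (H1) and the closed graph theorem, $\|h\|_{H^s(Q)}\le C\|h\|_{\mathcal H}$ on $\mathcal H$, and $\|\chi h\|_{\mathcal H}\le C\|h\|_{H^s}$ on $H^s(\mathbb R^p)$. The density of $\varrho_0$ is bounded above and below on $Q$, so interpolation gives
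$$\|f_n-f_0\|_{H^a(Q)}\le C\|f_n-f_0\|^{1-a/s}\,\|f_n-f_0\|_{\mathcal H}^{a/s}\le Cr_n^{a/s}.$$
Since $a<1$, composition with $V_n$ multiplies the Gagliardo seminorm by at most $L_n$. Therefore $\|\chi v_n\|_{H^a(\mathbb R^p)}\le CL_nr_n^{a/s}$.

Let $h_n$ be the Fourier truncation of $\chi v_n$ to frequencies $|\xi|\le M$, where $M\ge1$. Then
$$\|h_n\|_{H^s}\le CM^s,\qquad\|\chi v_n-h_n\|_{L^2(\mathbb R^p)}\le CM^{-a}L_nr_n^{a/s}.$$
It follows that
$$\int\chi^2|v_n|^2\,d\varrho_0=\langle v_n,\chi h_n\rangle+\langle v_n,\chi(\chi v_n-h_n)\rangle\le C\big(M^sg_n+M^{-a}L_nr_n^{a/s}\big).$$
Take $M=\lambda r_n^{1/s}$ with $\lambda\ge1$, and average over $n\le N$. By (2.4), the result is at most $C(\lambda^s/\log N+L_N\lambda^{-a})$. We conclude by choosing $\lambda=(\log N)^{1/(s+a)}$. ∎

This proposition is deterministic and does not depend on the choice of loss. For the entropic drift, we need to compare $v_n$ with $\sqrt{\varepsilon_n}$, so we set
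$$\ell_\varepsilon(f):=\int\min\big(1,|v_\varepsilon(f)|^2/\varepsilon\big)\,d\varrho_0.$$

**Lemma 2.6** (Decay of the drifting loss). *Under the assumptions of Theorem 2.2, almost surely,*
$$\mathbb A_N[\ell_{\varepsilon_n}(f_n)]\to0\qquad\text{and}\qquad\mathbb A_N[\|v_n\|^2]\to0.$$

*Proof.* By (2.2) and (2.3), Proposition 2.5 applies with $L_n=1+R^2/\varepsilon_n$. As the schedule is slow, for every compact $S\subset\Omega$,
$$\mathbb A_N\Big[\varepsilon_n^{-1}\int_S|v_n|^2\,d\varrho_0\Big]\le C\varepsilon_N^{-2}(\log N)^{-a/(s+a)}\to0.$$
Letting $S$ exhaust $\Omega$ proves the first claim. For the second, write
$$\|v_n\|^2=\langle v_n,\,v_n+f_n-f_0\rangle-\langle v_n,f_n-f_0\rangle.$$
The average of the last term tends to zero by Proposition 2.5. Since $|v_n+f_n|\le R$, the first term on the right is at most
$$C\|v_n\mathbf 1_S\|+C\|(R+|f_0|)\mathbf 1_{\Omega\setminus S}\|,$$
with $C$ independent of $n$ and $S$. Average, let $N\to\infty$, and then let $S$ exhaust $\Omega$. ∎

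### 2.4. Collapsed generators are unstable

Fix $A>0$ and $0<\delta\le R^2$, and set $\eta=\delta/(4R^2)$. Consider the generators that are nearly stationary but collapsed:
$$U_\varepsilon:=\{f:\ \|f\|<A,\ \ \ell_\varepsilon(f)<\eta,\ \ D_\varepsilon(f)>2\delta\}.$$
This set is open in $L^2(\varrho_0)$ by Lemma 2.4(a).

A generator in $U_\varepsilon$ sends a fixed amount of mass near a set of dimension $d-1$. Since the latent space has a larger dimension, some latent points must have outputs much closer than the points themselves. Exchanging the data assigned to them is cheap.

**Lemma 2.7** (Existence of a good exchange). *Assume (H1). There are $c,\bar\varepsilon>0$ and a finite subset $\mathcal T$ of the unit ball of $\mathcal H$, all depending on $\gamma$ only through $R$, with the following property. For $\varepsilon\le\bar\varepsilon$ and $f\in U_\varepsilon$, there are $h\in\mathcal T$ and an exchange $\omega$ at $f$ such that*
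$$\int h(z)\cdot y\,d\omega\ge c\,\varepsilon^{(d-1)/(2p)}.$$

*Proof.* The constants below do not depend on $f$ or $\varepsilon$. Choose a compact $S\subset\Omega$ with $\varrho_0(S)\ge1-\eta$, and set
$$X=\{x:\ |x|\le A/\sqrt\eta,\ \operatorname{Var}(\pi^x)\ge\delta\},\qquad E=\{z\in S:\ f(z)\in X,\ |v_\varepsilon(f)(z)|\le\sqrt\varepsilon\}.$$
Variances are at most $R^2$ and $D_\varepsilon(f)>2\delta$, so $\operatorname{Var}(\pi^{f(z)})\ge\delta$ on a set of mass at least $4\eta$. Each of the three other constraints defining $E$ removes mass at most $\eta$. Hence $\varrho_0(E)\ge\eta$.

Let $r=c_1\sqrt\varepsilon$, where $c_1\in(0,1]$ will be fixed in Step 2 in terms of $\delta$ and $R$ only.

*Step 1: $X$ is covered by $Cr^{1-d}$ balls of radius $2r$.* For $x\in X$, consider
$$g(u):=\varphi(x+u)-\varphi(x)-u\cdot b(x)=\varepsilon\log\int e^{u\cdot(y-b(x))/\varepsilon}\,\pi^x(dy).$$
This function is convex, nonnegative and $2R$-Lipschitz, and $g(0)=0$. For some unit vector $e$, the variable $e\cdot(y-b(x))$ has variance at least $\delta/d$ under $\pi^x$. It is centered and bounded by $2R$, so it exceeds some $c_0>0$ with probability at least $c_0$. For small $\varepsilon$, this gives
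$$g(re)\ge c_0r+\varepsilon\log c_0\ge c_0r/2.$$
Thus $g\ge c_0r/4$ on a fixed proportion of the sphere of radius $r$. By convexity, the radial derivative of $g$ on that sphere is at least $g/r$. The divergence theorem yields
$$\int_{B(x,r)}\Delta\varphi\ge\frac1r\int_{\partial B(0,r)}g\ge cr^{d-1}.$$
On the other hand, $\Delta\varphi\ge0$, and $|\nabla\varphi|\le R$ bounds its integral over $B(0,A/\sqrt\eta+1)$ by a constant. A maximal $2r$-separated subset of $X$ therefore has at most $Cr^{1-d}$ points, which proves the claim.

Up to a null set, we may thus partition $E$ into sets $E_1,\dots,E_q$ of positive mass, with $q\le C\varepsilon^{-(d-1)/2}$ and $\operatorname{diam}f(E_j)\le4r$.

*Step 2: points of one cell have nearly the same conditional law.* Let $z,z'\in E_j$, $x=f(z)$ and $x'=f(z')$. By (2.1) and the bound on the drift in $E$,
$$\mathrm{KL}(\pi^x|\pi^{x'})+\mathrm{KL}(\pi^{x'}|\pi^x)=\frac{(x-x')\cdot(b(x)-b(x'))}\varepsilon\le\frac{4r(4r+2\sqrt\varepsilon)}\varepsilon\le24c_1.$$
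By Pinsker's inequality, we can fix $c_1$ so that the common part $\nu_{zz'}:=\pi^x\wedge\pi^{x'}$ has mass at least $1-\delta/(8R^2)$. Let $\bar y_{zz'}$ be its barycenter. Since $|y-\bar y_{zz'}|\le2R$,
$$\int|y-\bar y_{zz'}|^2\,d\nu_{zz'}\ge\operatorname{Var}(\pi^x)-\frac\delta2\ge\frac\delta2. \tag{2.5}$$

*Step 3: the exchange.* For $i\le d$ and $l\le p$, define
$$\omega^{il}(dz,dy):=\sum_{j=1}^q\frac{\mathbf 1_{E_j}(z)\,\varrho_0(dz)}{\varrho_0(E_j)}\int_{z'\in E_j}\operatorname{sign}(z_l-z'_l)\,\frac{(y-\bar y_{zz'})_i}{2R}\,\nu_{zz'}(dy)\,\varrho_0(dz').$$
Then $|\omega^{il}|\le\pi_f$. The first marginal vanishes by the choice of $\bar y_{zz'}$, and the second by antisymmetry in $(z,z')$. So $\omega^{il}$ is an exchange. Symmetrizing in $(z,z')$ and using (2.5),
$$\sum_{i,l}\int z_l\,y_i\,d\omega^{il}\ge\frac\delta{8R}\sum_{j=1}^q\frac1{\varrho_0(E_j)}\iint_{E_j\times E_j}|z-z'|\,d\varrho_0\,d\varrho_0.$$
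The density of $\varrho_0$ is bounded on $S$, so $\int_{E_j}|z-z'|\,d\varrho_0(z')\ge c\,\varrho_0(E_j)^{1+1/p}$ for every $z$. By Jensen's inequality, the right-hand side above is at least
$$c\sum_j\varrho_0(E_j)^{1+1/p}\ge c\,\eta^{1+1/p}q^{-1/p}\ge c\,\varepsilon^{(d-1)/(2p)}.$$
One of the $dp$ pairs $(i,l)$ satisfies a bound of the same form. Choose $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $S$. The maps $z\mapsto\chi(z)z_le_i$ belong to $\mathcal H$ by (H1), and their normalizations form the required set $\mathcal T$. ∎

### 2.5. Random initialization avoids collapse

By Lemmas 2.4(b) and 2.7, a gradient step taken in $U_\varepsilon$ expands volumes by a factor that diverges as $\varepsilon\to0$. No step contracts volumes by more than a fixed factor. We show that the entropy of the iterates grows at most linearly, so that expanding steps must be rare.

**Proposition 2.8** (Time spent near collapsed generators). *Under the assumptions of Theorem 2.2, there are $c,C_0>0$, independent of the schedule and depending on $\gamma$ only through $R$, such that for all $N$,*
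$$\sum_{n<N,\ \varepsilon_n\le\bar\varepsilon}\log\big(1+c\,\varepsilon_n^{-1/p}\big)\;\mathbb P(f_n\in U_{\varepsilon_n})\le C_0N.$$

*Proof.* Fix $N$. Let $P$ be the orthogonal projection onto the span $Y$ of the first $k$ eigenvectors of $K$. Consider the truncated scheme
$$u_0=Pf_0,\qquad u_{n+1}=T_n(u_n):=u_n+\tau KPv_{\varepsilon_n}(u_n).$$
Its iterates and drifts satisfy the bounds (2.3). By Lemma 2.4(a) and induction, $u_n\to f_n$ as $k\to\infty$. Since $U_{\varepsilon_n}$ is open, Fatou's lemma shows that it suffices to prove the estimate for $u_n$ and all large $k$.

The operator $KP=P\Sigma^{1/2}\Lambda P$ has range $Y$. Hence the covariance $\Sigma_k=P\Sigma P$ of $u_0$ is invertible on $Y$, and $u_0$ has a density. We bound the increase of the differential entropy $\operatorname{Ent}$ on $Y$ from below and from above.

*Lower bound.* On $Y$,
$$T_n(u)=K\big[(K^{-1}-\tau)u+\tau P\nabla\Phi_{\varepsilon_n}(u)\big].$$
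The bracket is the Lipschitz gradient of a strongly convex function. So $T_n$ is a bi-Lipschitz bijection of $Y$, each $u_n$ has a density, and
$$\operatorname{Ent}(u_N)-\operatorname{Ent}(u_0)=\sum_{n<N}\mathbb E\log\det DT_n(u_n).$$
By Rademacher's theorem, the Hessian $\mathsf H_n\ge0$ of $\Phi_{\varepsilon_n}|_Y$ exists at $u_n$ almost surely. Set $\mathsf M_n=K^{1/2}\mathsf H_nK^{1/2}$. Since $\frac12\le I-\tau K\le1$,
$$\det DT_n(u_n)=\det(I-\tau K+\tau\mathsf M_n)\ge\det(I-\tau K)\,(1+\tau\|\mathsf M_n\|)\ge e^{-2\tau\operatorname{tr}K}(1+\tau\|\mathsf M_n\|).$$

Suppose that $n<N$, $\varepsilon_n\le\bar\varepsilon$ and $u_n\in U_{\varepsilon_n}$. Take $h$ and $\omega$ from Lemma 2.7. Replacing $h$ with $Ph$ changes $\int h\cdot y\,d\omega$ by at most $R\|h-Ph\|$. As $\mathcal T$ is finite, at least half of the lower bound in Lemma 2.7 remains once $k$ exceeds a deterministic threshold. Since $\|Ph\|_{\mathcal H}\le1$, Lemma 2.4(b) gives
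$$\|\mathsf M_n\|\ge\langle Ph,\mathsf H_nPh\rangle\ge c\,\varepsilon_n^{-1+(d-1)/p}\ge c\,\varepsilon_n^{-1/p}.$$
The last inequality is the only use of $p\ge d$. We obtain
$$\operatorname{Ent}(u_N)-\operatorname{Ent}(u_0)\ge-2\tau N\operatorname{tr}K+\sum_{n<N,\ \varepsilon_n\le\bar\varepsilon}\log\big(1+c\,\varepsilon_n^{-1/p}\big)\,\mathbb P(u_n\in U_{\varepsilon_n}). \tag{2.6}$$

*Upper bound.* Let $\zeta_n=\Sigma_k^{-1/2}(u_n-\mathbb Eu_0)$. Then $\zeta_0$ is a standard Gaussian vector, and
$$\zeta_N=\zeta_0+\tau\Lambda_kw,\qquad\Lambda_k:=\Sigma_k^{-1/2}P\Sigma^{1/2}\Lambda P,\qquad w:=\sum_{n<N}Pv_{\varepsilon_n}(u_n).$$
The operator $O=\Sigma_k^{-1/2}P\Sigma^{1/2}$ satisfies $OO^*=I$, so $\|\Lambda_k\|_{\rm HS}\le\|\Lambda\|_{\rm HS}$. In singular bases of $\Lambda_k$, with singular values $\beta_j$, we have $\zeta_{N,j}=\zeta_{0,j}+\tau\beta_jw_j$. Entropy is subadditive, and Gaussians maximize it for a given second moment. Therefore
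$$\operatorname{Ent}(u_N)-\operatorname{Ent}(u_0)\le\sum_j\log\Big(1+\tau\beta_j\sqrt{\mathbb Ew_j^2}\Big)\le\tau\|\Lambda\|_{\rm HS}\sqrt{\mathbb E\|w\|^2}.$$
By (2.3), $\sqrt{\mathbb E\|w\|^2}\le N\big(\sqrt{\mathbb E\|f_0\|^2}+3R\big)$. Comparison with (2.6) ends the proof. ∎

*Proof of Theorem 2.2.* By (2.2), $\mathcal L_n$ decreases to a limit $\mathcal L_\infty$. Fix $0<\delta\le R^2$, and choose $A$ such that $\mathbb P(\|f_0\|+2R\ge A)\le\delta$. Then choose $\varepsilon_*\le\bar\varepsilon$ so small that
$$\kappa\le\delta\ \text{ on }(0,\varepsilon_*],\qquad C_0\le\delta\log\big(1+c\,\varepsilon_*^{-1/p}\big).$$
Assume $\lim_n\varepsilon_n<\varepsilon_*$. By Proposition 2.8, the Cesàro means of $\mathbb P(f_n\in U_{\varepsilon_n})$ have upper limit at most $\delta$. Summation by parts gives the same bound for the logarithmic averages.

Consider the event $\mathcal E=\{\|f_0\|+2R<A,\ \mathcal L_\infty>4\delta\}$. On $\mathcal E$, as soon as $\varepsilon_n\le\varepsilon_*$, the bound (2.3) and Lemma 2.4(c) give
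$$\|f_n\|<A,\qquad\|v_n\|^2+D_{\varepsilon_n}(f_n)>3\delta.$$
For such $n$,
$$\mathbf 1_{\mathcal E}\le\mathbf 1\{f_n\in U_{\varepsilon_n}\}+\mathbf 1\{\|v_n\|^2\ge\delta\}+\mathbf 1\{\ell_{\varepsilon_n}(f_n)\ge\eta\}.$$
Apply $\mathbb A_N$ and take expectations. The last two terms vanish as $N\to\infty$, by Lemma 2.6 and dominated convergence. Hence $\mathbb P(\mathcal E)\le\delta$, and
$$\mathbb P(\mathcal L_\infty>4\delta)\le2\delta.$$
Since $\limsup_nW_2^2(\mu_n,\gamma)\le2\mathcal L_\infty$, this proves the second statement after renaming $\delta$. If $\varepsilon_n\to0$, the bound holds for every $\delta$. Then $\mathcal L_\infty=0$ almost surely, which proves the first. ∎

**Remark 2.9** (On the assumptions). Randomness cannot be dropped. If $\gamma$ is invariant under $y_d\mapsto-y_d$ and $K$ acts coordinatewise, a generator with values in $\{y_d=0\}$ keeps this property forever.

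The theorem also covers Gauss–Newton with a fixed damping $\lambda>0$. That scheme replaces $K$ with $K(K+\lambda)^{-1}$, which preserves (H1) and (H2). △

### 2.6. The case of the KL divergence

The estimate (2.4) also applies to the KL divergence with an implicit scheme, which is the combination discussed in [DLV26a]. It gives a weaker mode of convergence, but requires neither log-concavity nor randomness.

**Proposition 2.10** (Implicit Euclidean descent). *Let $\Omega$ be smooth and bounded, and let $\mathcal H=H^s(\Omega)$ with an equivalent Hilbert norm and $s>p/2$. Let $\gamma\propto e^{-W}$ on the closed unit ball, with $W\in C^\infty(\mathbb R^d)$. Let $\tau>0$, let $f_0\in\mathcal H$ satisfy $\mathrm{KL}(f_{0*}\varrho_0|\gamma)<\infty$, and let*
$$f_{n+1}\in\operatorname*{arg\,min}_{f\in\mathcal H}\ \mathrm{KL}(f_*\varrho_0\,|\,\gamma)+\frac1{2\tau}\|f-f_n\|_{\mathcal H}^2 .$$
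*Then $f_{n*}\varrho_0$ converges weakly to $\gamma$ along a set of integers of density one.*

The proof is in Appendix B.

## 3. Conclusion

**Contribution.** In the kernel regime, under (H1), (H2) and $p\ge d$, explicit Euclidean descent with the slowly annealed entropic drift learns every compactly supported target. Neither a preconditioner nor a convex functional is needed. Finite Sobolev smoothness prevents the drift from escaping to high frequencies, and random initialization prevents lasting collapse.

**Open questions.**

*Rates.* Even the bound on the drift in Proposition 2.5 is only logarithmic, and the proof gives no practical bound on the training time or the width. We do not know whether a polynomial rate holds, or how much speed Gauss–Newton gains.

*Other networks.* Analytic kernels violate (H1). Hypothesis (H2) restricts how much smoother the initialization can be than the kernel, and we have not covered ReLU networks whose hidden layers contribute to the limiting kernel. Feature learning and latent dimensions $p<d$ also remain open.

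*Other drifts and optimizers.* It would be useful to treat the debiased Sinkhorn drift, minibatches of fixed size and adaptive optimizers. For non-gradient drifts, Proposition 2.5 still applies to bounded trajectories, provided that $\sum_n\langle v_n,Kv_n\rangle$ can be shown to be finite by other means.

## References

- [Bac17] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR* 18, 2017.
- [Bal+21] Y. Balaji et al. Understanding over-parameterization in generative adversarial networks. *ICLR*, 2021.
- [Bal26] K. Balasubramanian. Finite-particle convergence rates for conservative and non-conservative drifting models. arXiv:2605.22795.
- [BCD11] H. Bahouri, J.-Y. Chemin, R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, 2011.
- [Cer78] G. Cerami. Un criterio di esistenza per i punti critici su varietà illimitate. *Rend. Ist. Lombardo A* 112, 1978.
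- [CZL26] S. Chen, X. Zheng, S. Li. Refresh or realize? Compute allocation in drifting models. arXiv:2609.32298.
- [Den+26] M. Deng, H. Li, T. Li, Y. Du, K. He. Generative modeling via drifting. arXiv:2602.04770.
- [DLV26a] T. Dumont, T. Lacombe, F.-X. Vialard. Gauss–Newton drifting extends natural gradient descent. arXiv:2609.17167.
- [DLV26b] T. Dumont, T. Lacombe, F.-X. Vialard. Learning Monge maps with constrained drifting models. arXiv:2603.25182.
- [DMA16] D. Duvenaud, D. Maclaurin, R. Adams. Early stopping as nonparametric variational inference. *AISTATS*, 2016.
- [GPC18] A. Genevay, G. Peyré, M. Cuturi. Learning generative models with Sinkhorn divergences. *AISTATS*, 2018.
- [Gre+26] A. Gretton et al. On the Wasserstein gradient flow interpretation of drifting models. arXiv:2605.05118.
- [He+26] P. He, O. Khangaonkar, H. Pirsiavash, Y. Bai, S. Kolouri. Sinkhorn-drifting generative models. arXiv:2603.12366.
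- [JGH18] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- [Lee+16] J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.
- [Lei+20] Q. Lei, J. Lee, A. Dimakis, C. Daskalakis. SGD learns one-layer networks in WGANs. *ICML*, 2020.
- [MN21] Y. Mroueh, T. Nguyen. On the convergence of gradient descent in GANs: MMD GAN as a gradient flow. *AISTATS*, 2021.
- [MSS21] Q. Mérigot, F. Santambrogio, C. Sarrazin. Non-asymptotic convergence bounds for Wasserstein approximation using point clouds. *NeurIPS*, 2021.
- [Nut21] M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University, 2021.
- [RGF90] K. Rose, E. Gurewitz, G. Fox. Statistical mechanics and phase transitions in clustering. *Phys. Rev. Lett.* 65, 1990.
- [SA26] A. Stéphanovitch, E. Aamari. Convergence rates for generative drifting flows: fixed-scale obstructions and multihead acceleration. arXiv:2609.15193.
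- [San+18] M. Sanjabi, J. Ba, M. Razaviyayn, J. Lee. On the convergence and robustness of training GANs with regularized optimal transport. *NeurIPS*, 2018.

## Appendix A. Notation

The space $L^2(\varrho_0)$ consists of $\mathbb R^d$-valued maps, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. For operators, $\|\cdot\|$ is the operator norm. Sobolev spaces are also $\mathbb R^d$-valued, and $H^s_c(\Omega)$ consists of the elements of $H^s(\mathbb R^p)$ with compact support in $\Omega$. For $0<a<1$, the squared Gagliardo seminorm of $H^a(Q)$ is
$$\iint_{Q\times Q}\frac{|h(z)-h(z')|^2}{|z-z'|^{p+2a}}\,dz\,dz'.$$
We write $\Pi(\mu,\gamma)$ for the set of couplings, and $\operatorname{Var}(\nu)$ for the trace of the covariance of $\nu$. If a random vector $u$ has density $\rho$, then $\operatorname{Ent}(u)=-\int\rho\log\rho$. The constants $c$ and $C$ may change from line to line.

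## Appendix B. Omitted proofs

We use the following standard result [Nut21, Section 4]. If $\mu$ has a finite second moment, the minimizer defining $F_\varepsilon(\mu)$ is unique. Its density with respect to $\mu\otimes\gamma$ is
$$\exp\Big(\frac{\psi_1(x)+\psi_2(y)-\frac12|x-y|^2}\varepsilon\Big),\qquad\psi_1\in L^1(\mu),\quad\psi_2\in L^1(\gamma).$$
This gives (2.1) with $\sigma=e^{(\psi_2-|y|^2/2)/\varepsilon}\gamma$. The measure $\sigma$ is finite because the conditional laws are normalized and $\gamma$ has bounded support.

*Proof of Lemma 2.4.* By the form of this density, every $\pi'\in\Pi(\varrho_0,\gamma)$ satisfies
$$\int\tfrac12|f(z)-y|^2\,d\pi'+\varepsilon\,\mathrm{KL}(\pi'\,|\,\varrho_0\otimes\gamma)=\widetilde F_\varepsilon(f)+\varepsilon\,\mathrm{KL}(\pi'\,|\,\pi_f).$$
In particular, $\widetilde F_\varepsilon(f)$ is the minimum of the left-hand side. Applying this to $f+h$ and expanding the square, we get
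$$\Phi_\varepsilon(f+h)-\Phi_\varepsilon(f)-\langle b\circ f,h\rangle=\max_{\pi'}\Big\{\int h(z)\cdot y\,d(\pi'-\pi_f)-\varepsilon\,\mathrm{KL}(\pi'\,|\,\pi_f)\Big\}. \tag{B.1}$$

The right-hand side is nonnegative. By Pinsker's inequality, applied conditionally on $z$, it is at most $R^2\|h\|^2/(2\varepsilon)$. So $\Phi_\varepsilon$ is convex with gradient $b\circ f$, and this gradient is $R^2/\varepsilon$-Lipschitz. This proves (a).

For (b), use $\pi'=\pi_f+\lambda\omega$ in (B.1), with $th$ in place of $h$. For $|\lambda|\le1$ this is a coupling, and $\mathrm{KL}(\pi'|\pi_f)\le\chi^2(\pi'|\pi_f)\le\lambda^2$. Then take $\lambda=tG/(2\varepsilon)$.

The lower bound in (c) is immediate. For the upper bound, take a $W_2$-optimal coupling $(x,y)$ of $f_*\varrho_0$ and $\gamma$, and a grid of mesh $\sqrt\varepsilon$. Resample $y$ from $\gamma$ conditioned on its grid cell. The new coupling has transport cost at most $W_2^2+d\varepsilon$. Its mutual information is at most the logarithm of the number of cells, hence at most $d\log(2+2R/\sqrt\varepsilon)$. Finally,
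$$W_2^2(f_*\varrho_0,\gamma)\le\int|f(z)-y|^2\,d\pi_f=\|v_\varepsilon(f)\|^2+D_\varepsilon(f).\qquad∎$$

*Proof of Corollary 2.3.* We first check the assumptions of Theorem 2.2. By homogeneity, $\mathcal H$ consists of the maps $z\mapsto|\tilde z|\,(\mathcal Ru)(\tilde z/|\tilde z|)$ with $u\in L^2(\mathbb S^p)$, where
$$\mathcal Ru(x)=\int_{\mathbb S^p}(w\cdot x)_+\,u(w)\,dw.$$
The operator $\mathcal R$ is diagonal on spherical harmonics. Its eigenvalue in degree $l$ vanishes exactly for odd $l\ge3$, and has modulus comparable to $(1+l)^{-(p+3)/2}$ for even $l$ [Bac17, Appendix D]. Its range is therefore the sum of the linear maps and the even maps in $H^s(\mathbb S^p)$, with $s=(p+3)/2$.

The map $z\mapsto\tilde z/|\tilde z|$ is a diffeomorphism onto an open hemisphere, and a map with compact support there has an even extension. This proves (H1). The trace of $K$ is finite because $\varrho_0$ has a finite second moment, so (H2) holds for $f_0\sim\mathcal N(0,K)$.

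Let $f_n^m$ be the network after $n$ steps, and let $v=v_{\varepsilon_n}(f_n^m)$. By the central limit theorem in Hilbert space, $f_0^m\to f_0$ in law. The updates satisfy
$$|\Delta\alpha_j|\le\frac Cm\|v\|\,|w_j|,\qquad|\Delta w_j|\le\frac Cm\|v\|\,|\alpha_j|,\qquad\|v\|\le R+\|f_n^m\|.$$
Suppose that $\|f_n^m\|$, $\sum_j|\alpha_j|^2$ and $m^{-1}\sum_j|w_j|^2$ are bounded in probability, as they are for $n=0$. Then
$$\sum_j|\Delta\alpha_j|^2=O_{\mathbb P}(m^{-1}),\qquad\sum_j|\Delta w_j|^2=O_{\mathbb P}(m^{-2}).$$
By the Cauchy–Schwarz inequality, the update of the $w_j$ changes the network by $O_{\mathbb P}(1/m)$ in $L^2(\varrho_0)$. The update of the $\alpha_j$ adds $\tau K_mv$, where $K_m$ has kernel $m^{-1}\sum_j(w_j\cdot\tilde z)_+(w_j\cdot\tilde z')_+I_d$. The three bounds therefore hold at step $n+1$.

At each fixed step, the law of large numbers and the bound on the $\Delta w_j$ give $\|K_m-K\|\to0$ in probability. Thus
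$$f_{n+1}^m=f_n^m+\tau Kv_{\varepsilon_n}(f_n^m)+o_{\mathbb P}(1).$$
By Lemma 2.4(a), $f_n^m\to f_n$ in law for every $n$. The first claim follows from the portmanteau theorem and Theorem 2.2.

If the $w_j$ are frozen, then $\tau\|K_m\|\le1$ with probability tending to one. On this event (2.2) holds at all times, so
$$\sup_{n'\ge n}W_2^2(\mu^m_{n'},\gamma)\le2\widetilde F_{\varepsilon_n}(f_n^m).$$
The right-hand side converges in law to $2\mathcal L_n$ as $m\to\infty$. The proof of Theorem 2.2 showed that $\mathcal L_n\to0$ almost surely. ∎

*Proof of Proposition 2.10.* Minimizers exist because $\mathcal H$ embeds compactly in $L^2(\varrho_0)$ and the KL divergence is lower semicontinuous. Write $\mu_n=f_{n*}\varrho_0$, $g_n=\|f_n-f_{n-1}\|_{\mathcal H}$ and $r_n=1+\|f_n\|_{\mathcal H}$. Comparing each iterate with the previous one gives $\sum_ng_n^2<\infty$. As in (2.4), $\sum_nr_ng_n/n<\infty$. By Kronecker's lemma, $r_ng_n\to0$ along a set $I$ of density one.

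Let $\xi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ vanish on the unit sphere. For small $|t|$, the map $\mathrm{id}+t\xi$ is a diffeomorphism of the closed unit ball. Using $f_n+t\,\xi\circ f_n$ as a competitor, the change of variables formula gives
$$\Big|\int(\operatorname{div}\xi-\nabla W\cdot\xi)\,d\mu_n\Big|\le\frac{g_n}\tau\,\|\xi\circ f_n\|_{\mathcal H}.$$
Moser's composition estimate [BCD11, Chapter 2] states that
$$\|\xi\circ f\|_{H^s(\Omega)}\le C(\xi,\|f\|_\infty)\,(1+\|f\|_{H^s(\Omega)}).$$
Since the divergence is finite, $|f_n|\le1$. The integral above is therefore $O(r_ng_n)$.

Every weak limit point $\mu$ of $(\mu_n)_{n\in I}$ thus satisfies $\int(\operatorname{div}\xi-\nabla W\cdot\xi)\,d\mu=0$ for all such $\xi$. Fields supported in the open ball show that $\mu$ is a multiple of $\gamma$ there. Now take $\xi(x)=(1-|x|^2)x$ on the ball. The integrand has zero mean under $\gamma$ and equals $-2$ on the sphere, so $\mu$ does not charge the sphere. Hence $\mu=\gamma$. ∎
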